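\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem*{informal}{Proposition 1}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{Homomorphism Autoencoders --- A Short Proof of the Learning Guarantee by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why should an autoencoder trained on observed transitions end up carrying a group representation? \citet{Keurti2023} established this for minimizers of their Homomorphism Autoencoder objective, by comparison with a zero-loss model built from a linearization of the true group action. We give a short proof in which no such model appears. Shrinking the latent codes lowers the prediction loss at no cost in reconstruction, so a minimizer has no prediction error. Equivariance and the homomorphism property then follow from single transitions, and one further comparison excludes the trivial representation. The proof does not use the linearization assumption, the two-step loss or injectivity of the encoder, and it holds in every latent dimension.
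\end{abstract}

\section{Introduction}

An agent's actions can be composed and undone, and a good internal model should reflect these rules even if the agent is never told them. The Homomorphism Autoencoder (HAE) of \citet{Keurti2023} pursues this goal by assigning a vector to each observation and a matrix to each action. It is trained to predict future vectors and to reconstruct observations. The main theoretical result of that paper, its Proposition~1, says that at a minimum of the objective the matrices form a non-trivial group representation for which the encoder is equivariant.

The original proof starts from the ground truth. It assumes that the true action is linear in some vector space, and it uses this space to build a model of zero loss. Every minimizer then has zero loss as well. An auxiliary proposition makes the encoder injective, and a comparison of two sample paths with matching endpoints yields the homomorphism property. The first step requires the latent space to be large enough to hold the true linear model, although the statement imposes no such condition.

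We start instead from a symmetry of the objective: the reconstruction loss is blind to the scale of the latent space, whereas the prediction loss is quadratic in it. This leads to the following contributions.
\begin{itemize}
\itemsep0em
\item We obtain equivariance and the homomorphism property in a few lines, by comparing a minimizer with rescaled copies of itself.
\item We prove directly that the representation is non-trivial exactly when the group moves some visited state.
\item We thereby establish the guarantee for every latent dimension and every prediction horizon $N\geq1$, with no linearization assumption.
\end{itemize}

\paragraph{Related Work.}
Symmetry-based representations were formalized by \citet{Higgins2018}. The model, the losses and the result studied here are due to \citet{Keurti2023}. From their proof we retain the passage from zero expected error to an identity on the support, and the restriction to the span of the codes.

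It is known that exact one-step equivariance implies the homomorphism property. \citet[Lemma~3.1]{Koyama2023} state this for linear latent actions, and \citet[Theorem~1]{Ivashkov2026} for general latent maps. Both results take exact equivariance as a hypothesis. We repeat this one-line computation and claim no novelty for it.

The scale freedom is also known, as a nuisance in training. \citet[Appendix~B]{Fathi2023} note that a Koopman autoencoder can lower its latent loss by shrinking its codes, and they normalize the decoder to prevent it. Our contribution is to use this freedom in place of the ground-truth model. Our non-triviality argument adapts a standard observation from vector quantization, that an additional codeword lowers a non-zero distortion \citep[see][]{Graf2000}.

\section{Background}\label{sec:background}

\subsection{Symmetry-Based Representations}

A compact Lie group $G$ acts continuously on a compact manifold $W$ of world states. States are observed through a continuous injective map $b:W\to O\subset\RR^{n_o}$. The data are random paths $(o_1,g_1,\dots,g_{n-1},o_n)$ with
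\[
o_s=b(w_s),\qquad w_{s+1}=g_s\cdot w_s .
\]
The latent space is $Z=\RR^D$, for a fixed $D\geq1$.

A \emph{group representation} on a subspace $V\subset Z$ is a homomorphism $\rho_V:G\to GL(V)$. It is \emph{trivial} if $\rho_V(g)=I$ for all $g$. Given an encoder $h:O\to Z$, put $f=h\circ b$. The pair $(\rho_V,h)$ is a \emph{symmetry-based representation} of a $G$-invariant set $S\subset W$ if $f(S)\subset V$ and $f(g\cdot w)=\rho_V(g)f(w)$ for all $g\in G$ and $w\in S$.

\subsection{The Homomorphism Autoencoder}

A \emph{model} is a triple $\theta=(\rho,h,d)$ of continuous maps
\[
\rho:G\to GL(Z),\qquad h:O\to Z,\qquad d:Z\to\RR^{n_o}.
\]
No algebraic property of $\rho$ is assumed. Starting from time $s$, the model predicts the codes
\[
\hat z_{s,0}=h(o_s),\qquad \hat z_{s,j}=\rho(g_{s+j-1})\cdots\rho(g_s)\,h(o_s)\quad(j\geq1),
\]
and produces the \emph{outputs} $d(\hat z_{s,j})$.

\section{Rescaling Forces a Symmetry-Based Representation}\label{sec:theory}

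We use the general form of the two losses \citep[Appendix~B]{Keurti2023}. Terms with $s+j>n$ are omitted.

\textbf{The latent prediction loss} with horizon $N\geq1$ measures the error of the predicted codes:
\[
\mathcal L^N_{pred}=\sum_s\sum_{j=1}^N\|h(o_{s+j})-\hat z_{s,j}\|^2 .
\]

\textbf{The reconstruction loss} with horizon $k\geq0$ measures the error of the outputs:
\[
\mathcal L^k_{rec}=\sum_s\sum_{j=0}^k\|o_{s+j}-d(\hat z_{s,j})\|^2 .
\]
Write $P(\theta)=\EE\,\mathcal L^N_{pred}$ and $R(\theta)=\EE\,\mathcal L^k_{rec}$. Both are finite by compactness. We need a single assumption, which concerns the data.

\begin{assum}[Exploration]\label{assum:support}
For some time $t\leq n-1$, the law of $(w_t,g_t)$ has support $S\times G$, where $S\subset W$ is $G$-invariant.
\end{assum}

\citet{Keurti2023} require $(w_t,g_t,g_{t+1})$ to have a density with support $S\times G\times G$, which implies Assumption~\ref{assum:support}. They also take $N=2$, assume that $b$ is a diffeomorphism onto its image, and assume a \emph{linearization}. The latter consists of a continuous injective representation $\rho^*$ of $G$ on a finite-dimensional space $W^*$ and an embedding $m:W\to W^*$ with $m(g\cdot w)=\rho^*(g)m(w)$. Their setting is thus a special case of ours.

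\paragraph{Main result (proved in Appendix~\ref{app:proofs}).}
Multiply the encoder by $\varepsilon<1$ and let the decoder undo this factor. Then $R$ is unchanged and $P$ is multiplied by $\varepsilon^2$, so a minimizer has $P=0$. This gives equivariance, and with it the homomorphism property. The same rescaling shows that a minimizer is optimal for $R$ alone. A trivial representation gives one output to a whole orbit, and we show that this cannot be optimal.

\begin{informal}[informal]
Under Assumption~\ref{assum:support}, every minimizer of $P+\gamma R$, with $\gamma>0$, is a symmetry-based representation of the visited states. Its group representation is non-trivial unless $G$ fixes all of these states.
\end{informal}

\section{Discussion}

The shortest earlier route we know is the original proof with its two-path comparison replaced by the lemma of \citet{Koyama2023}. That route still constructs a zero-loss model from the linearization, needs room for it in $Z$, and passes through injectivity of the encoder. Our proof has none of these ingredients: for equivariance and the homomorphism property, one substitution does their work. Non-triviality takes one more comparison. When a linearization with $\dim W^*\leq D$ is given, the zero-loss model settles this last point faster (Proposition~\ref{prop:inject}), so in that range our gain over the combined route is in ingredients rather than in length. For smaller $D$ a zero-loss model need not exist, and the earlier route cannot start.

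The proof also shows a limitation of the objective. Since rescaling makes the prediction loss of any model arbitrarily small, a small value is informative only relative to the size of the codes. Like the original result, ours concerns exact minimizers and does not assert that they exist.

In \textbf{conclusion}, the group structure of an optimal HAE follows from how its two losses respond to a change of scale. The second prediction step may help training, but the guarantee does not depend on it.

\begin{thebibliography}{6}

\bibitem[Fathi et~al.(2023)]{Fathi2023}
Fathi, M., Gehring, C., Pilault, J., Kanaa, D., Bacon, P.-L., and Goroshin, R.
\newblock Course correcting Koopman representations.
\newblock arXiv:2310.15386, 2023.

\bibitem[Graf \& Luschgy(2000)]{Graf2000}
Graf, S. and Luschgy, H.
\newblock \emph{Foundations of Quantization for Probability Distributions}.
\newblock Lecture Notes in Mathematics 1730. Springer, 2000.

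\bibitem[Higgins et~al.(2018)]{Higgins2018}
Higgins, I., Amos, D., Pfau, D., Racaniere, S., Matthey, L., Rezende, D., and Lerchner, A.
\newblock Towards a definition of disentangled representations.
\newblock arXiv:1812.02230, 2018.

\bibitem[Ivashkov et~al.(2026)]{Ivashkov2026}
Ivashkov, P., Balestriero, R., and Sch\"olkopf, B.
\newblock Sensorimotor world models: Perception for action via inverse dynamics.
\newblock arXiv:2606.20104, 2026.

\bibitem[Keurti et~al.(2023)]{Keurti2023}
Keurti, H., Pan, H.-R., Besserve, M., Grewe, B.~F., and Sch\"olkopf, B.
\newblock Homomorphism Autoencoder --- Learning group structured representations from observed transitions.
\newblock In \emph{International Conference on Machine Learning}, PMLR 202, pp.\ 16190--16215, 2023. arXiv:2207.12067.

\bibitem[Koyama et~al.(2023)]{Koyama2023}
Koyama, M., Fukumizu, K., Hayashi, K., and Miyato, T.
\newblock Neural Fourier transform: A general approach to equivariant representation learning.
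\newblock arXiv:2305.18484, 2023.

\end{thebibliography}

\appendix

\section{Formal statement and proofs}\label{app:proofs}

We begin with the main result. Besides bounded convergence, its proof uses only Tietze's extension theorem: a continuous map from a compact subset of $\RR^p$ to $\RR^q$ extends to a bounded continuous map on $\RR^p$.

\begin{prop}\label{prop:main}
In the setting of Section~\ref{sec:background}, let Assumption~\ref{assum:support} hold, and let $N\geq1$, $k\geq0$ and $\gamma>0$. Suppose that $\theta=(\rho,h,d)$ minimizes $P+\gamma R$ among all models. Put $f=h\circ b$ and $V=\operatorname{span}f(S)$. Then $\rho$ restricts to a group representation $\rho_V:G\to GL(V)$, and $(\rho_V,h)$ is a symmetry-based representation of $S$. Moreover, $\rho_V$ is non-trivial if and only if $G$ moves some point of $S$.
\end{prop}

\begin{proof}
\textbf{Step 1: rescaling.}
Let $\theta'=(\rho',h',d')$ be any model and let $\varepsilon>0$. The model $(\rho',\varepsilon h',d'(\cdot/\varepsilon))$ has $\varepsilon$ times the codes of $\theta'$ and the same outputs, so its objective is $\varepsilon^2P(\theta')+\gamma R(\theta')$. Comparing it with $\theta$ and letting $\varepsilon\to0$ gives
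\begin{equation}\label{eq:key}
P(\theta)+\gamma R(\theta)\leq\gamma R(\theta')\qquad\text{for every model }\theta'.
\end{equation}
Taking $\theta'=\theta$ shows that $P(\theta)=0$.

\medskip\noindent
\textbf{Step 2: the representation.}
The continuous function $\|f(g\cdot w)-\rho(g)f(w)\|^2$ therefore has mean zero under the law of $(w_t,g_t)$, and so vanishes on its support:
\begin{equation}\label{eq:equiv}
\rho(g)f(w)=f(g\cdot w)\qquad(w\in S,\ g\in G).
\end{equation}
As $S$ is invariant, $\rho(g)$ maps $f(S)$ onto $f(S)$, hence $V$ onto $V$. For $w\in S$ we have
\[
\rho(g)\rho(g')f(w)=f(gg'\cdot w)=\rho(gg')f(w),
\]
and the vectors $f(w)$ span $V$. Thus $\rho_V$ is a group representation, and \eqref{eq:equiv} is the required equivariance. If $G$ fixes $S$ pointwise, then $\rho_V$ is trivial by \eqref{eq:equiv}.

\medskip\noindent
\textbf{Step 3: non-triviality.}
Suppose that $\rho_V$ is trivial although $g\cdot w\neq w$ for some $g\in G$ and $w\in S$. Put $F=d\circ h$. Almost surely all the states $w_s$ lie in $S$, so the outputs are $d(\hat z_{s,j})=F(o_s)$. By \eqref{eq:equiv}, $F$ agrees at the distinct points $b(w)$ and $b(g\cdot w)$, so one of them, say $o^*$, is not fixed by $F$. The open set
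\[
U=\{o\in O:\ \|o-o^*\|<\|o-F(o)\|\}
\]
contains $o^*\in b(S)$, hence $o_t\in U$ with positive probability.

We lower $R$ by adding a codeword for $o^*$. Choose $a\in Z$ with $\|a\|>3\max_W\|f\|$ and put $K=a+f(W)$. Norms on $K$ are positive and differ by a factor less than $2$, so the compact sets $\frac12K,K,2K,\dots,2^kK$ are disjoint. By Tietze's theorem there is a bounded continuous $d'$ with
\[
d'(y/2)=o^*,\qquad d'(2^jy)=d(y-a)\qquad(y\in K,\ 0\leq j\leq k).
\]
Take $\rho'\equiv2I$ and $h'=(a+h)/(1+\mathbf 1_U)$. The new predicted code $\hat z'_{s,j}$ is $2^j(a+h(o_s))$ if $o_s\notin U$, and half of this if $o_s\in U$. Every output is therefore still $F(o_s)$, except when $j=0$ and $o_s\in U$. In that case it is $o^*$, which is strictly closer to $o_s$. Hence $R(\rho',h',d')<R(\theta)$.

Since $U$ is open, $\mathbf 1_U$ is a pointwise limit of continuous functions $O\to[0,1]$. By bounded convergence, the strict inequality persists when a suitable one of them replaces $\mathbf 1_U$. This makes $h'$ continuous and contradicts \eqref{eq:key}.
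\end{proof}

\paragraph{Remarks.}
Equivariance is asserted on $S$, as in the original proof; the losses never evaluate $h$ outside $b(S)$.

The original statement leaves implicit that $G$ moves some point of $S$. This condition cannot be dropped, even under a linearization with injective $\rho^*$. For example, let $G=SO(2)$ act trivially on the unit circle $W\subset\RR^2$, with $b$ the inclusion, $W^*=Z=\RR^2\oplus\RR^2$, $m(w)=(w,0)$ and $\rho^*(g)=I\oplus g$. The model $\rho\equiv I$, $h(o)=(o,0)$, $d(x,y)=x$ has zero loss and is trivial on every subspace.

For small $D$, the proposition can rule out minimizers altogether. If $SO(2)$ rotates the circle $W$ and $D=1$, there is no non-trivial continuous representation on a subspace of $Z$, so the infimum of the objective is not attained.

\medskip
The original proof also shows, along the way, that the encoder is injective. For completeness we recover this from \eqref{eq:key}, using the ground-truth model of \citet{Keurti2023}. It plays no part in the proof of Proposition~\ref{prop:main}.

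\begin{prop}\label{prop:inject}
In the setting of Proposition~\ref{prop:main}, suppose that there is a linearization with $\dim W^*\leq D$. Then $h$ is injective on $b(S)$, and $\rho_V(g)=I$ only if $g$ fixes $S$ pointwise.
\end{prop}

\begin{proof}
Identify $Z$ with $W^*\oplus Z'$ and let $\rho'=\rho^*\oplus I$. Let $h'$ and $d'$ be Tietze extensions of $m\circ b^{-1}$ and $b\circ m^{-1}$ from the compact sets $b(W)$ and $m(W)$. This model predicts the codes $m(w_{s+j})$ and outputs $o_{s+j}$, so \eqref{eq:key} gives $R(\theta)=0$. The term with $s=t$ and $j=0$ then yields $d\circ f=b$ on $S$, by continuity. Thus $f$ is injective on $S$ and $h$ is injective on $b(S)$. The last claim follows from \eqref{eq:equiv}.
\end{proof}

\end{document}
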